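\documentclass[prx,twocolumn,longbibliography,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dya}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\ad}{^\dagger}
\newcommand{\id}{\openone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Convergence Theorem for Dissipative Quantum Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trainability of a quantum neural network (QNN) is usually judged by the size of its initial gradients, which does not tell us whether training succeeds. Here we prove that training does succeed for two families of dissipative QNNs that learn an unknown $n$-qubit unitary. For tree-like networks of perceptrons with $m$ inputs, we give a cost function that has no spurious local minima for any target the network can represent. Stochastic gradient descent with one shot per step then reaches diamond-norm error $\varepsilon$ in $\poly(n,2^m,1/\varepsilon)$ steps, from every initialization. The circuit depth can be linear in $n$, no overparametrization is needed, and no algorithm can avoid the exponential dependence on $m$. For perceptrons with tied weights, we obtain polynomial-time convergence for every constant-depth circuit of known layout and every quantum cellular automaton on a lattice. These targets include circuits whose outputs are believed to be hard to sample classically.
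\end{abstract}
\maketitle

{\it Introduction.---}The first guarantee in the theory of neural networks was the perceptron convergence theorem: if a perceptron can represent the data with a margin, then a simple update rule will find suitable weights~\cite{rosenblatt,novikoff}. Its quantum counterpart is natural to look for in the architecture of Beer {\it et al.}~\cite{beer}, where each perceptron is a unitary that writes onto a fresh qubit and the inputs are then discarded. In small simulations these dissipative quantum neural networks (DQNNs) reliably learned unknown unitaries.

Sharma, Cerezo, Cincio, and Coles~\cite{sharma} asked whether this persists at a large scale. They proved that DQNNs with deep global perceptrons have exponentially small gradients, i.e., barren plateaus~\cite{mcclean}, and that certain shallow DQNNs with local costs do not. However, the absence of a barren plateau only ensures that training can start. Shallow variational circuits can have exponentially many poor local minima~\cite{anschuetz,huang24}. Thus it has remained open whether gradient descent can train a large DQNN to completion.

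Existing guarantees for other QNNs do not settle this. Overparametrization removes traps, but for unstructured problems it requires exponentially many parameters~\cite{larocca,you}. Results in the lazy regime concern the fitting of finitely many scalar labels~\cite{girardi}. A recent convergence theorem for dissipative circuits assumes a Polyak--{\L}ojasiewicz inequality~\cite{yao}. For sequential circuits, Ref.~\cite{zhang} proves that the distribution of local minima does not depend on the orthogonality center. Excluding poor minima for a sum of terms requires there an additional condition, which is tested numerically. Finally, one-dimensional processes~\cite{cramer,holzapfel} and shallow circuits~\cite{huang24,huang25} can be learned by reconstructing small pieces separately and then assembling them. Such methods bypass the landscape of the full network.

Here we prove a convergence theorem for DQNNs in which all perceptrons are trained together, on a single cost function, from an arbitrary starting point. We use the architecture, the product-state labels, and the multiplicative updates of Refs.~\cite{beer,sharma}. What we change is the cost. We first show that tree-like DQNNs have a benign landscape for every unitary they can represent. We then treat arbitrary bounded-degree connectivity, using perceptrons with tied weights. Lastly, we show that in both cases a single-shot learning rule converges in polynomial time.

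\bigskip

{\it Preliminaries.---}We consider a DQNN with input qubits $1,\ldots,n$, output qubits $1',\ldots,n'$, and no hidden layers. The perceptron $V_j$ is a unitary on qubit $j'$ and on a set $N_j\ni j$ of at most $m$ input qubits. With $V=V_n\cdots V_1$, the network implements the channel
\begin{equation}
\mathcal{N}_V(\rho)=\Tr_{\rm in}\big[V(\rho\otimes\dya{0\ldots0}_{\rm out})V\ad\big]\,.
\end{equation}
The perceptrons need not commute, so the circuit can have depth $n$.

The goal is to learn an unknown unitary $U$. A training pair consists of one copy of $U\ad\ket{\psi}$ and a classical description of the label $\ket{\psi}=\ket{\psi_1}\otimes\cdots\otimes\ket{\psi_n}$. The $\ket{\psi_j}$ are drawn independently and uniformly from the six Pauli eigenstates. We measure success by the worst-case error
\begin{equation}
\Delta=\tfrac12\big\|\mathcal{N}_V-U(\cdot)U\ad\big\|_\diamond\in[0,1]\,.
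\end{equation}

Let $C$ be a cost function. Suppose that we multiply one trainable unitary from the left by $e^{isH}$, where $H$ is Hermitian and $\Tr[H^2]\leq1$. We define
\begin{equation}
g=\max|\partial_sC|\,,\qquad h=\max\,(-\partial_s^2C)\,,
\end{equation}
where the derivatives are taken at $s=0$ and the maxima are over the choice of unitary and of $H$. We say that $C$ is {\it $\gamma$-benign} if, at every point of the parameter space,
\begin{equation}\label{eq:benign}
h\geq\gamma\qquad\text{or}\qquad g\geq\gamma\Delta\,.
\end{equation}
This is a strict-saddle property in the sense of Ref.~\cite{ge}. It excludes traps, since $g=h=0$ at a local minimum. It also excludes regions of large error in which the cost is exponentially flat.

\bigskip

{\it Tree-like networks.---}Let $B_j=N_j\setminus\{j\}$. We call a DQNN {\it tree-like} if, for every $j$, (i) $j$ is the smallest element of $N_j$, and (ii) the first later perceptron that acts on any qubit of $B_j$ acts on all of $B_j$. In other words, each perceptron produces one output, discards one input, and hands its remaining qubits to a single successor. A perceptron may have several predecessors, as in a pooling architecture.

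The basic example is the sliding window $N_j=\{j,\ldots,\min(j+m-1,n)\}$. It represents exactly those unitaries for which each output $j$ depends only on the inputs $1,\ldots,j+m-1$ (see Supplemental Material). These include all nearest-neighbor circuits on a line of depth less than $m$, and all staircase circuits of $m$-qubit gates, whose light cones can span the system. For $m=n$ they include every unitary.

We measure each input qubit before discarding it, as is done with the trash qubits of an autoencoder~\cite{romero}. Let
\begin{equation}
M_i=\dya{0}_i\otimes\tfrac12\big(3\dya{\psi_i}-\id\big)_{i'}\,.
\end{equation}
The {\it prefix cost} $C^P$ is the expectation value of
\begin{equation}\label{eq:prefix}
O^P_\psi=\id-\frac1n\sum_{j=1}^nM_1M_2\cdots M_j
\end{equation}
after $V$ is applied, averaged over training pairs. It requires only single-qubit measurements. Since $M_i$ has eigenvalues $1$, $0$, and $-1/2$, we have $0\leq O^P_\psi\leq3/2$. The cost is faithful, because the kernel of $O^P_\psi$ is spanned by $\ket{0\ldots0}_{\rm in}\ket{\psi}_{\rm out}$.

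The prefix cost gives full credit for an output only when all earlier outputs are correct. In this it resembles the LeadingOnes function of evolutionary computation~\cite{droste}. It can also be viewed as folding the qubit-by-qubit schedules of Refs.~\cite{cramer,carolan} into one fixed objective. Our main result is the following.

\begin{theorem}\label{thm:tree}
Consider a tree-like DQNN whose perceptrons have at most $m$ inputs, and let $U$ be any unitary that it implements for some choice of perceptrons. Then every local minimum of the prefix cost has $C^P=0$ and $\Delta=0$. Moreover, $C^P$ is $\gamma$-benign with
\begin{equation}
\gamma=\frac{1}{3000\,n^3\,4^m}\,.
\end{equation}
\end{theorem}

Let us describe the mechanism. Every term of the sum in Eq.~\eqref{eq:prefix} contains $M_1$. As a result, $V_1$ enters the cost only through a contraction $K_1$, which describes what happens to $B_1$ when the first output is correct. Whatever the other perceptrons are, $1-C^P$ is a strictly convex function of $K_1$. Its local maxima should therefore lie at extreme points, i.e., at unitary $K_1$, and we prove that they do. Every unitary $K_1$ is a correct choice, since the successor of $V_1$ can undo it. The argument then repeats for $V_2$. For the quantitative bound, one must also prevent errors from growing by a constant factor at each of the $n$ steps. We show that the error passed on by a perceptron is quadratic in its own error.

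Theorem~\ref{thm:tree} also holds for ordinary unitary circuits with the same layout, if the factor $\dya{0}_i$ is omitted from $M_i$. On the other hand, some restriction on the architecture is needed. A general DQNN with $m=3$ can represent a circuit of $n/2$ gates with any given layout on the last $n/2$ qubits, and learning such circuits is cryptographically hard~\cite{zhao}.

The choice of cost matters as well. In the Supplemental Material we show that, already for a window with $m=2$, the local cost of Ref.~\cite{sharma} can have a region of constant radius in which it cannot be lowered by more than $2^{1-n}$, although a whole qubit is lost there. Conversely, most partial derivatives of $C^P$ are exponentially small at a Haar random point. Large initial gradients for all parameters are therefore not necessary for trainability.

\bigskip

{\it Arbitrary connectivity.---}On a two-dimensional lattice the qubits in $B_j$ are needed by several different perceptrons, so an arbitrary $K_j$ can no longer be undone by a successor. We instead let each perceptron undo it itself. A {\it mirrored perceptron} has the form
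\begin{equation}\label{eq:mirror}
V_j=W_j\ad S_jW_j\,,
\end{equation}
where $S_j$ swaps $j$ with $j'$, and the trainable unitary $W_j$ acts on $N_j$. This form comes from Ref.~\cite{arrighi} and underlies the sewing method of Refs.~\cite{huang24,huang25}, where the $W_j$ are found separately.

We apply the perceptrons in $\ell$ rounds, such that the sets $N_j$ within a round are disjoint. Let $t_j\in\{1,\ldots,\ell\}$ be the round of $V_j$. During training the output layer starts in a uniformly random computational basis state. We use a weighted version $C^W$ of the local cost of Ref.~\cite{sharma}, defined by
\begin{equation}\label{eq:weighted}
O^W_\psi=\frac1n\sum_{j=1}^n\theta^{2t_j}\big(\id-\dya{\psi_j}\big)_{j'}\,,
\end{equation}
with $\theta=1/(8000\,m\,4^m)$. The weights fall steeply from round to round, but $\theta$ does not depend on $n$.

\begin{theorem}\label{thm:mirror}
Consider a DQNN with $\ell$ rounds of mirrored perceptrons. Let $U$ be any unitary such that $U\ad X_jU$ is supported on $N_j$ for every $j$ and every operator $X_j$ on qubit $j$. Then every local minimum of $C^W$ has $C^W=0$ and $\Delta=0$. Moreover, $C^W$ is $\gamma$-benign with
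\begin{equation}
\gamma=\theta^{3\ell+1}/n^2\,.
\end{equation}
\end{theorem}

For a depth-$t$ circuit of two-qubit gates with a known layout, take $N_j$ to be the backward light cone of qubit $j$. Then $m\leq2^t$, and greedy coloring gives $\ell\leq4^t$. Hence $\gamma\in\Omega(1/n^2)$ at constant depth, with no assumption on the geometry. The same holds for quantum cellular automata of fixed range on a lattice of any fixed dimension. Here the fresh output layer is essential, since automata such as the shift have no shallow local circuit on the input qubits alone~\cite{gross}.

\bigskip

{\it Single-shot training.---}We now give the learning rule, which is a stochastic version of the parameter matrix multiplication of Refs.~\cite{beer,sharma}. It uses a single-shot parameter-shift estimator~\cite{mitarai,sweke}. Each step proceeds as follows.
\begin{enumerate}
\item Choose uniformly a pair $(j,P)$, where $P\neq\id$ is a Pauli string on the qubits of $V_j$, and a sign $\sigma=\pm1$.
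\item Run the network once on a fresh training pair, with $e^{i\sigma\pi P/4}V_j$ in place of $V_j$. Let $y$ be the measured value of the cost observable.
\item Set $\xi=2\sigma(1+y)$ and update
\begin{equation}\label{eq:update}
V_j\leftarrow e^{-i\eta\xi P}\,V_j\,.
\end{equation}
\end{enumerate}
For mirrored perceptrons the rule acts on $W_j$. We then shift just one of its two occurrences in Eq.~\eqref{eq:mirror}, chosen at random, and set $\xi=4\sigma(1+y)$.

\begin{theorem}\label{thm:sgd}
There is a polynomial $p$ with the following property. In the setting of Theorem~\ref{thm:tree} or Theorem~\ref{thm:mirror}, let $0<\varepsilon<1$ and
\begin{equation}
0<\eta\leq1/p(n,2^m,1/\gamma,1/\varepsilon)\,,\qquad\mathcal{T}\geq\eta^{-2}\,.
\end{equation}
Start from any perceptrons, and apply~\eqref{eq:update} for a number of steps drawn uniformly from $\{0,\ldots,\mathcal{T}-1\}$. Then the resulting network satisfies $\Ex[\Delta]\leq\varepsilon$.
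\end{theorem}

It is well known that noise lets gradient descent escape strict saddles~\cite{ge,daneshmand,sun,criscitiello}, and shot noise has been proposed for this purpose~\cite{liu}. We include a short proof that covers exactly the rule above.

Theorems~\ref{thm:tree} and~\ref{thm:sgd} show that a tree-like DQNN learns every unitary it can represent, using $\poly(n,2^m,1/\varepsilon)$ training pairs and time. This is efficient for $m\in\OC(\log n)$, and that range is optimal. Indeed, a network with $|N_j|=m$ represents every unitary on $N_j$. Learning such a unitary to small constant error requires $\Omega(4^m)$ queries to $U$ or $U\ad$~\cite{haah}, and one query produces a training pair.

Theorems~\ref{thm:mirror} and~\ref{thm:sgd} give polynomial-time convergence for constant-depth circuits in two dimensions. Since the error is in diamond norm, the trained network reproduces their output distributions. Under the conjectures of Ref.~\cite{bermejo}, no efficient classical algorithm can sample from these in general. We make no claim that the training itself is classically hard.

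\bigskip

{\it Conclusions.---}We have proved that large DQNNs can be trained to completion by gradient descent. For tree-like networks, representability of a unitary implies learnability from every initialization, at a cost polynomial in the number of parameters. With mirrored perceptrons, convergence extends to shallow circuits and cellular automata in any dimension. In both cases the guarantee comes from the design of the cost function, and the networks have only $\OC(n4^m)$ parameters.

Our results assume a unitary target that the network represents exactly, and noiseless hardware. The polynomial $p$ is large and we have not tried to optimize it. It remains open whether the weights in Eq.~\eqref{eq:weighted} can be made equal, and whether similar costs exist for networks with hidden layers or for non-unitary targets.

\onecolumngrid
\pagebreak
\appendix

\begin{center}
{\Large\bf Supplemental Material for {\it A Convergence Theorem for Dissipative Quantum Perceptrons}}
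\end{center}

Section~\ref{sec:prelim} fixes notation and proves a lemma about a single perceptron. Sections~\ref{sec:tree}, \ref{sec:mirror}, and~\ref{sec:sgd} prove Theorems~\ref{thm:tree}, \ref{thm:mirror}, and~\ref{thm:sgd}. Section~\ref{sec:compare} compares the prefix cost with the local cost.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $d=2^m$. The operator norm is $\|X\|$, the Hilbert--Schmidt norm is $\|X\|_2$, and $\|X\|_\tau^2$ is $\|X\|_2^2$ divided by the dimension. We denote by $\tau_j=\frac12\Tr_j$ the normalized partial trace over qubit $j$. It is a contraction for both $\|\cdot\|$ and $\|\cdot\|_\tau$. Operators are extended by the identity when needed, and $|X|=(X\ad X)^{1/2}$.

\medskip
\noindent\textbf{Useful facts.} Let $X,Y$ be square matrices, and let $s_k$ denote singular values in decreasing order. The inequalities of Mirsky~\cite{mirsky} and of Araki and Yamagami~\cite{araki} state that
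\begin{equation}\label{eq:matrix}
\sum_k\big(s_k(X)-s_k(Y)\big)^2\leq\|X-Y\|_2^2\,,\qquad\big\||X|-|Y|\big\|_2\leq\sqrt2\,\|X-Y\|_2\,.
\end{equation}
If two channels have Stinespring isometries $J_1$ and $J_2$, then half their diamond distance is at most $\|J_1-J_2\|$.

The six Pauli eigenstates satisfy $\Ex\,\dya{\psi_i}^{\otimes2}=(\id+{\rm SWAP})/6$. Hence $\Ex\big[\dya{\psi_i}\otimes\frac12(3\dya{\psi_i}-\id)\big]={\rm SWAP}/4$. It follows that for every $n$-qubit operator $X$,
\begin{equation}\label{eq:average}
\Ex\,\bra{\psi}X\ad\Big(\bigotimes_{i\leq j}\tfrac12\big(3\dya{\psi_i}-\id\big)\Big)X\ket{\psi}=\|\tau_j\cdots\tau_1(X)\|_\tau^2\,.
\end{equation}

\medskip
\noindent\textbf{A single perceptron.} Let $\mathcal{B}$ and $\mathcal{F}$ be finite-dimensional Hilbert spaces, either of which may be one-dimensional. Let $E=\id\otimes\ket{0}_{\mathcal{F}}$ be the embedding of $\mathbb{C}^2\otimes\mathcal{B}$ into $\mathbb{C}^2\otimes\mathcal{B}\otimes\mathcal{F}$. For an operator $X$ and a unitary $V$ on the larger space, define
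\begin{equation}
K(X)=\tfrac12\Tr_{\mathbb{C}^2}[E\ad XE]\,,\qquad r(V)=\min_{Q}\|VE-E(\id\otimes Q)\|_2\,,
\end{equation}
where $Q$ ranges over unitaries on $\mathcal{B}$. The matrix $K=K(V)$ is a contraction, and the squared norm on the right equals $4\dim\mathcal{B}-4\re\Tr[Q\ad K]$. The minimum is therefore attained at any unitary $Q$ with $K=Q|K|$. For this $Q$,
\begin{equation}\label{eq:quadratic}
\|K-Q\|=\big\|\id-|K|\big\|\leq\Tr\big[\id-|K|\big]=r(V)^2/4\,.
\end{equation}

\begin{lemma}\label{lem:single}
Let $f(K)=\|\mathcal{L}K\|^2$, where $\mathcal{L}$ is a complex-linear map from operators on $\mathcal{B}$ to a Hilbert space. Suppose that $f(K)\geq w\|K\|_2^2$ for all $K$, with $w>0$. Let $V$ be a unitary such that, for all Hermitian $H$ with $\|H\|_2\leq1$, the function $\Phi(s)=f(K(e^{isH}V))$ satisfies
\begin{equation}
|\Phi'(0)|\leq g_0\,,\qquad\Phi''(0)\leq w/24\,.
\end{equation}
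Then $r(V)\leq54\,g_0/w$.
\end{lemma}

\begin{proof}
Replacing $H$ by $VHV\ad$, we may use the curves $Ve^{isH}$ instead. Let $K=K(V)$, and define $Y$ by the expansion $f(K+X)=f(K)+2\re\Tr[Y\ad X]+f(X)$. Set
\begin{equation}
\Gamma=\tfrac12E(\id\otimes Y)E\ad\,,\qquad\Omega=V\ad\Gamma=\Omega_1+i\Omega_2\,,
\end{equation}
with $\Omega_1,\Omega_2$ Hermitian. Since $\Tr[Y\ad K(VX)]=\Tr[\Omega\ad X]$ for every $X$, expanding the exponential gives
\begin{equation}
\Phi'(0)=2\Tr[\Omega_2H]\,,\qquad\Phi''(0)=2f(K(VH))-2\Tr[\Omega_1H^2]\,.
\end{equation}
The hypotheses thus imply
\begin{equation}\label{eq:stationary}
\|\Omega_2\|_2\leq g_0/2\,,\qquad\Tr[\Omega_1H^2]\geq w\|K(VH)\|_2^2-w/48\quad\text{whenever }\|H\|_2=1\,.
\end{equation}
Taking $H$ to be a rank-one projector shows that $\Omega_1\geq-w/48$.

\medskip
\noindent{\it Step 1: $Y$ has no small singular value.} Let $2\mu$ be the smallest singular value of $Y$, and let $v$ be a unit vector with $\|Yv\|=2\mu$. Consider the subspace
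\begin{equation}
\mathcal{K}=E(\mathbb{C}^2\otimes v)\oplus(\ran E)^\perp\,.
\end{equation}
For $x\in\mathcal{K}$ we have $\|\Omega x\|=\|\Gamma x\|\leq\mu\|x\|$. Hence $\Tr[\Omega_1H^2]\leq\mu$ for every Hermitian $H$ supported on $\mathcal{K}$ with $\|H\|_2=1$.

The dimensions of $V\mathcal{K}$ and $\ran E$ add up to more than the dimension of the whole space. So there is a unit vector $x\in\mathcal{K}$ with $Vx=E(\ket0\otimes u_0+\ket1\otimes u_1)$ for some $u_0,u_1\in\mathcal{B}$. Choose $a\in\{0,1\}$ with $\|u_a\|^2\geq1/2$, and let $X=x\,[E(\ket a\otimes v)]\ad$. Then
\begin{equation}
K(VX)=\tfrac12u_av\ad\,,\qquad\|K(VX)\|_2\geq\sqrt2/4\,.
\end{equation}
Write $X=H_1+iH_2$ with $H_1,H_2$ Hermitian. Both are supported on $\mathcal{K}$, and $\|H_1\|_2+\|H_2\|_2\leq\sqrt2\|X\|_2=\sqrt2$. Since $K$ is linear, normalizing one of them gives an $H$ with $\|H\|_2=1$ and $\|K(VH)\|_2\geq1/4$. Equation~\eqref{eq:stationary} now yields
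\begin{equation}
\mu\geq w/16-w/48=w/24\,.
\end{equation}

\noindent{\it Step 2: $\Omega$ is close to $|\Omega|$.} We have $|\Omega|=\frac12E(\id\otimes|Y|)E\ad$, so the singular values of $\Omega$ lie in $\{0\}\cup[\mu,\infty)$. A negative eigenvalue $\lambda$ of $\Omega_1$ has $|\lambda|\leq w/48\leq\mu/2$, so the distance from $|\lambda|$ to this set is $|\lambda|$. By the first inequality in~\eqref{eq:matrix}, the squares of the negative eigenvalues of $\Omega_1$ sum to at most $\|\Omega_2\|_2^2$. Using the second inequality as well, we obtain
\begin{equation}\label{eq:close}
\big\|\Omega-|\Omega|\big\|_2\leq\|\Omega-\Omega_1\|_2+\big\|\Omega_1-|\Omega_1|\big\|_2+\big\||\Omega_1|-|\Omega|\big\|_2\leq(3+\sqrt2)\|\Omega_2\|_2\,.
\end{equation}

\noindent{\it Step 3: conclusion.} Write $Y=Q|Y|$ with $Q$ unitary, and let $G=V\ad E(\id\otimes Q)E\ad$. Then $\Omega=G|\Omega|$. Since $|\Omega|^2\geq\mu^2EE\ad$,
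\begin{equation}
r(V)\leq\|(G-\id)E\|_2\leq\frac1\mu\big\|(G-\id)|\Omega|\big\|_2\leq\frac{24}{w}(3+\sqrt2)\frac{g_0}{2}\leq\frac{54\,g_0}{w}\,,
\end{equation}
where we used~\eqref{eq:stationary} and~\eqref{eq:close}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}\label{sec:tree}

In a tree-like network no perceptron after $V_j$ acts on $j$ or $j'$. We may therefore exchange the names of these two qubits after $V_j$, i.e., replace $V_j$ by $S_jV_j$. This does not change $g$ or $h$. Throughout this section the outputs thus appear on the unprimed qubits, and the primed qubits are discarded. We first identify the representable targets.

\begin{lemma}\label{lem:represent}
A tree-like DQNN can implement $U$ if and only if $U=W_n\cdots W_1$ for some unitaries $W_j$ on $N_j$. For the sliding window, this holds if and only if $U\ad X_jU$ is supported on $\{1,\ldots,j+m-1\}$ for every $j$ and every operator $X_j$ on qubit $j$.
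\end{lemma}

\begin{proof}
We have $\mathcal{N}_V=\mathcal{E}_n\circ\cdots\circ\mathcal{E}_1$, where $\mathcal{E}_j(\rho)=\Tr_{j'}[V_j(\rho\otimes\dya0)V_j\ad]$ is a channel acting only on $N_j$. If $\mathcal{N}_V$ is unitary, then $\mathcal{E}_1$ is inverted by a channel. Its input and output dimensions agree, so it is unitary. The same then holds for $\mathcal{E}_2$, and so on. Conversely, one can take $V_j=W_j\otimes\id$.

For the sliding window, the support condition is clearly necessary. Suppose that it holds. The map $X_1\mapsto U\ad X_1U$ is a unital $*$-embedding into the operators on $N_1$, so it equals $X_1\mapsto W_1\ad X_1W_1$ for some unitary $W_1$ on $N_1$. Then $UW_1\ad$ commutes with every $X_1$. It therefore acts only on qubits $2,\ldots,n$, where it again satisfies the support condition. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
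Fix arbitrary perceptrons $V_1,\ldots,V_n$. We rewrite the cost, construct an exact solution adapted to these perceptrons, and show that they are close to it when $g$ and $h$ are small.

\subsection{Rewriting the cost}

Let $E_j=\id\otimes\ket0_{j'}$ and $Z_j=E_j\ad V_jE_j$, which is a contraction on $N_j$. Define contractions $T_j$ on the qubits $j+1,\ldots,n$ by
\begin{equation}
T_0=U\ad\,,\qquad T_j=\tau_j(Z_jT_{j-1})\,.
\end{equation}
The observable $M_1\cdots M_j$ commutes with $V_{j+1},\ldots,V_n$. Its projectors on the discarded qubits turn the state after $V_j$ into $Z_j\cdots Z_1U\ad\ket\psi$. Since $Z_k$ acts trivially on qubits $1,\ldots,k-1$, we have $\tau_j\cdots\tau_1(Z_j\cdots Z_1U\ad)=T_j$. Equation~\eqref{eq:average} then gives
\begin{equation}\label{eq:costT}
1-C^P=\frac1n\sum_{j=1}^n\|T_j\|_\tau^2\,.
\end{equation}
For an operator $X$ on the qubits $j+1,\ldots,n$, let
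\begin{equation}
\mathcal{L}_jX=n^{-1/2}\big(X^{(j)},\ldots,X^{(n)}\big)\,,\qquad X^{(j)}=X\,,\quad X^{(k)}=\tau_k(Z_kX^{(k-1)})\,.
\end{equation}
We regard this as a vector in a direct sum of Hilbert spaces, each with the norm $\|\cdot\|_\tau$. The map $\mathcal{L}_j$ depends only on $V_{j+1},\ldots,V_n$, and
\begin{equation}\label{eq:Lbounds}
n^{-1}\|X\|_\tau^2\leq\|\mathcal{L}_jX\|^2\leq\|X\|_\tau^2\leq\|X\|^2\,.
\end{equation}
As a function of $V_j$ alone,
\begin{equation}\label{eq:costj}
1-C^P=\text{const}+\|\mathcal{L}_j\tau_j(Z_jT_{j-1})\|^2\,.
\end{equation}

\subsection{An adapted exact solution}

Let $\mathcal{R}_j$ be the set of unitaries $e^{i\varphi}W_{j+1}\ad\cdots W_n\ad$ with $W_k$ unitary on $N_k$. Its elements act on the qubits $j+1,\ldots,n$, and $\mathcal{R}_n$ consists of phases. The set $\mathcal{R}_j$ is invariant under left multiplication by any unitary on $B_j$. Indeed, such a unitary commutes with the factors $W_k\ad$ until it reaches the first one that touches $B_j$. By condition (ii) it can be absorbed into that factor. If $B_j$ is empty, it is just a phase.

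We construct $R_j\in\mathcal{R}_j$ recursively, starting from $R_0=U\ad$, which lies in $\mathcal{R}_0$ by Lemma~\ref{lem:represent}. Given $R_{j-1}$, write $R_{j-1}=W_j\ad R_j'$ with $W_j$ unitary on $N_j$ and $R_j'\in\mathcal{R}_j$. We use the notation of Section~\ref{sec:prelim}, with qubit $j$, the qubits $B_j$, and qubit $j'$ as the three tensor factors. Set
\begin{equation}
K_j=K(V_jW_j\ad)=\tau_j(Z_jW_j\ad)=Q_j|K_j|\,,\qquad r_j=r(V_jW_j\ad)\,,\qquad R_j=Q_jR_j'\,,
\end{equation}
where $Q_j$ is unitary on $B_j$. By the invariance above, $R_j\in\mathcal{R}_j$.

Since $R_j=Q_jW_jR_{j-1}$, the product $Q_nW_n\cdots Q_1W_1$ equals $U$ up to the phase $R_n$. Also $\|V_jE_j-E_jQ_jW_j\|\leq r_j$. Replacing the isometries $V_jE_j$ one at a time gives
\begin{equation}\label{eq:Deltar}
\Delta\leq\sum_{j=1}^nr_j\,.
\end{equation}
Let $e_j=\|T_j-R_j\|$, so that $e_0=0$. We have $\tau_j(Z_jR_{j-1})=K_jR_j'$, and therefore~\eqref{eq:quadratic} implies
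\begin{equation}\label{eq:recursion}
e_j\leq\|\tau_j(Z_j(T_{j-1}-R_{j-1}))\|+\|K_j-Q_j\|\leq e_{j-1}+r_j^2/4\,.
\end{equation}

\subsection{Bounding the errors}

Let $w=2/(nd)$. Replace $V_j$ by $e^{isH}V_j$ with $\|H\|_2\leq1$, and denote the resulting contraction by $Z_j(s)$. Keeping all other objects fixed, define
\begin{equation}
a(s)=\mathcal{L}_j\tau_j(Z_j(s)T_{j-1})\,,\qquad b(s)=\mathcal{L}_j\tau_j(Z_j(s)R_{j-1})\,.
\end{equation}
All derivatives of $Z_j(s)$, including the zeroth, have operator norm at most one. By~\eqref{eq:Lbounds}, all derivatives of $a$ and $b$ have norm at most one, and those of $a-b$ have norm at most $e_{j-1}$. Hence the first and second derivatives of $\|a\|^2-\|b\|^2=\re\langle a-b,a+b\rangle$ are at most $4e_{j-1}$ and $8e_{j-1}$ in absolute value. By~\eqref{eq:costj}, the function $\Phi=\|b\|^2$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi'(0)|\leq g+4e_{j-1}\,,\qquad\Phi''(0)\leq h+8e_{j-1}\,.
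\end{equation}
Moreover, $\Phi(s)=f(K(e^{isH}V_jW_j\ad))$, where
\begin{equation}
f(K)=\|\mathcal{L}_j(KR_j')\|^2\geq\frac{\|K\|_2^2}{n\,2^{|B_j|}}\geq w\|K\|_2^2\,.
\end{equation}
This is the setting of Lemma~\ref{lem:single}.

Suppose now that
\begin{equation}\label{eq:small}
h\leq\frac w{48}=\frac1{24nd}\,,\qquad g\leq\frac{w^2}{108^2\,n}=\frac1{2916\,n^3d^2}\,.
\end{equation}
We show by induction that $e_j\leq jg/(4n)$ and $r_j\leq108\,g/w$. Assume the bound on $e_{j-1}$, so that $e_{j-1}\leq g/4$. Then~\eqref{eq:Phi} gives $|\Phi'(0)|\leq2g$ and $\Phi''(0)\leq w/48+2g\leq w/24$. Lemma~\ref{lem:single} yields $r_j\leq108\,g/w$. By~\eqref{eq:small} we then have $r_j^2/4\leq g/(4n)$, and~\eqref{eq:recursion} completes the induction. From~\eqref{eq:Deltar} we conclude that
\begin{equation}
\Delta\leq54\,n^2d\,g\leq g/\gamma\,.
\end{equation}
If the first inequality in~\eqref{eq:small} fails, then $h\geq\gamma$. If the second fails, then $g\geq\gamma\geq\gamma\Delta$. Thus~\eqref{eq:benign} holds in all cases.

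At a local minimum $g=h=0$, so $\Delta=0$ and every $e_j$ vanishes. Each $T_j$ is then unitary, and~\eqref{eq:costT} gives $C^P=0$.
\end{proof}

For an ordinary unitary circuit with gates $V_j$ on $N_j$, the same proof applies with $\mathcal{F}$ one-dimensional and $Z_j=V_j$.

\section{Proof of Theorem~\ref{thm:mirror}}\label{sec:mirror}

\begin{proof}
We compare each perceptron with an exact one, and then apply Lemma~\ref{lem:single} to the perceptron with the largest weighted error.

\subsection{Exact perceptrons}

As in Lemma~\ref{lem:represent}, there are unitaries $U_j$ on $N_j$ with $U\ad X_jU=U_j\ad X_jU_j$ for all $X_j$. Let $V_j^*=U_j\ad S_jU_j=U\ad S_jU$. The product of the $V_j^*$ is $U\ad(\prod_jS_j)U$, which writes $U\rho U\ad$ onto the output layer. We use the notation of Section~\ref{sec:prelim} with $\mathcal{F}$ one-dimensional, and set $r_j=r(W_jU_j\ad)$. By~\eqref{eq:quadratic}, $r_j\leq\sqrt{2d}\leq d$. Unitaries on $B_j$ commute with $S_j$, so
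\begin{equation}\label{eq:Vstar}
\|V_j-V_j^*\|\leq2r_j\,,\qquad\Delta\leq2\sum_jr_j\,.
\end{equation}

Write $l\prec i$ if there is a sequence of perceptrons from $l$ to $i\neq l$, with strictly increasing rounds, in which consecutive perceptrons share an input qubit. We then call $l$ an ancestor of $i$, and $i$ a descendant of $l$. Each round multiplies the number of input qubits in a light cone by at most $m$, and each qubit meets at most one perceptron per round. Hence $i$ has at most $m^k$ ancestors in round $t_i-k$, and at most $m^k$ descendants in round $t_i+k$.

Let $\ket z$ be the random initial state of the output layer. Perceptrons outside the light cone of $i'$ cancel, so
\begin{equation}
C^W=\frac1n\sum_i\theta^{2t_i}c_i\,,\qquad c_i=\|a_i\|^2\,,\qquad a_i=\big(\id-\dya{\psi_i}\big)_{i'}\Big(\prod_{l\preceq i}V_l\Big)\big(U\ad\ket\psi\otimes\ket z\big)\,.
\end{equation}
Here the product is in circuit order, and the squared norm includes the average over $\psi$ and $z$. The vector $a_i$ vanishes if every $V_l$ is replaced by $V_l^*$. Therefore
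\begin{equation}\label{eq:ci}
\sqrt{c_i}\leq2\sum_{l\preceq i}r_l\,.
\end{equation}

Let $c_j^*=\|a_j^*\|^2$ be obtained by replacing only the ancestors of $j$ by exact perceptrons. These swap some of the $\ket{\psi_l}$ with random bits. Conditioned on $\psi_j$, the average state of the input layer just before $V_j$ is thus $U\ad\dya{\psi_j}U/2^{n-1}=U_j\ad\dya{\psi_j}U_j/2^{n-1}$. Equation~\eqref{eq:average}, applied to the single qubit $j$, gives
\begin{equation}\label{eq:cstar}
c_j^*=\tfrac23-f(K(W_jU_j\ad))\,,\qquad f(K)=\tfrac23\|K\|_\tau^2\geq\|K\|_2^2/d\,.
\end{equation}

\subsection{Bounding the errors}

Choose $j$ to maximize $\theta^{t_j}r_j$, so that $r_l\leq\theta^{t_j-t_l}r_j$ for all $l$. Replace $W_j$ by $e^{isH}W_j$ with $\|H\|_2\leq1$. The $k$th derivative of $V_j$ with respect to $s$ has norm at most $2^k$. Only $c_j$ and the terms of the descendants of $j$ depend on $s$. Below we sum geometric series using $m\theta\leq1/2$.

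Consider first $c_j$. By~\eqref{eq:Vstar}, the $k$th derivative of $a_j-a_j^*$ has norm at most $2^k\delta$, where
\begin{equation}
\delta=2\sum_{l\prec j}r_l\leq2r_j\sum_{k\geq1}(m\theta)^k\leq4m\theta r_j\,.
\end{equation}
The $k$th derivative of $a_j+a_j^*$ has norm at most $2^{k+1}$. Differentiating $c_j-c_j^*=\re\langle a_j-a_j^*,a_j+a_j^*\rangle$ gives
\begin{equation}\label{eq:own}
|\partial_s(c_j-c_j^*)|\leq8\delta\leq32m\theta r_j\,,\qquad|\partial_s^2(c_j-c_j^*)|\leq32\delta\leq128m\theta d\,.
\end{equation}

Next, let $i$ be a descendant of $j$ in round $t_j+k$. Equation~\eqref{eq:ci} gives $\sqrt{c_i}\leq2\theta^{-k}r_j\sum_{k'\geq0}(m\theta)^{k'}\leq4\theta^{-k}r_j$. At $s=0$ we thus have $|\partial_sc_i|\leq4\sqrt{c_i}\leq16\theta^{-k}r_j$ and $|\partial_s^2c_i|\leq16$. There are at most $m^k$ such $i$, so
\begin{equation}\label{eq:desc}
\sum_{i\succ j}\theta^{2(t_i-t_j)}|\partial_sc_i|\leq32m\theta r_j\,,\qquad\sum_{i\succ j}\theta^{2(t_i-t_j)}|\partial_s^2c_i|\leq32m\theta\,.
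\end{equation}

Combining~\eqref{eq:own} and~\eqref{eq:desc}, the function $\Phi=\frac23-c_j^*$ satisfies
\begin{equation}
|\Phi'(0)|\leq n\theta^{-2\ell}g+64m\theta r_j\,,\qquad\Phi''(0)\leq n\theta^{-2\ell}h+160m\theta d\,.
\end{equation}
Suppose that $h<\gamma$. Since $\theta=1/(8000md^2)$, both terms in the second bound are at most $1/(48d)$. By~\eqref{eq:cstar}, Lemma~\ref{lem:single} applies with $w=1/d$, and
\begin{equation}
r_j\leq54d\,\big(n\theta^{-2\ell}g+64m\theta r_j\big)\leq54nd\,\theta^{-2\ell}g+r_j/2\,.
\end{equation}
Hence $r_l\leq\theta^{-\ell}r_j\leq108nd\,\theta^{-3\ell}g$ for every $l$. Equation~\eqref{eq:Vstar} gives $\Delta\leq216n^2d\,\theta^{-3\ell}g\leq g/\gamma$, which proves~\eqref{eq:benign}. At a local minimum all $r_l$ vanish, so $\Delta=0$, and $C^W=0$ by~\eqref{eq:ci}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{sec:sgd}

\begin{proof}
Let $C$ be $C^P$ or $C^W$. We construct a bounded function whose expectation decreases in one step if the gradient is large or if there is negative curvature.

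\subsection{One step of the rule}

Index the pairs $(j,P)$ by $\alpha=1,\ldots,D$, where $D\leq n4^{m+1}$. Let $\partial_\alpha$ be the derivative along left multiplication of the $j$th trainable unitary by $e^{isP}$. Each derivative inserts a Pauli string in one of at most four places in the expression for $C$. Hence
\begin{equation}\label{eq:derivs}
|\partial_{\alpha_1}\cdots\partial_{\alpha_k}C|\leq2\cdot4^k\,.
\end{equation}
Define the gradient $u_\alpha=\partial_\alpha C$ and the Hessian $A_{\alpha\beta}=\frac12(\partial_\alpha\partial_\beta+\partial_\beta\partial_\alpha)C$. Then $|u|\leq8\sqrt D$ and $\|A\|\leq L:=32D$. Each commutator $[\partial_\alpha,\partial_\beta]$ is either zero or $\pm2$ times another basis derivative, so
\begin{equation}\label{eq:comm}
|\partial_\alpha u_\beta-A_{\alpha\beta}|\leq|u|\,.
\end{equation}

The identity component of a direction $H$ does not affect $C$. If $\|H\|_2\leq1$, its other Pauli coefficients form a vector $x$ with $|x|\leq1$, and the first two derivatives of $C$ along $H$ are $x\cdot u$ and $x^TAx$. Let $I$ be the indicator that $A$ has an eigenvalue at most $-\gamma$. If $I=0$ then $h<\gamma$, so~\eqref{eq:benign} implies
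\begin{equation}\label{eq:DeltaI}
\Delta\leq I+|u|/\gamma\,.
\end{equation}

When one occurrence of a unitary is multiplied by $e^{isP}$, the cost takes the form $c_0+c_1\cos2s+c_2\sin2s$. Its derivative at zero is the difference of its values at $\pm\pi/4$. Together with the product rule in the mirrored case, this gives $\Ex[\xi|\alpha]=u_\alpha$. Also $2\leq|\xi|\leq8$, so $\lambda_\alpha:=\Ex[\xi^2|\alpha]\in[4,64]$. For a smooth function $\Psi$, let $\Psi^+$ be its value after one step. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\frac D\eta\,\Ex[\Psi^+-\Psi]\leq-\sum_\alpha u_\alpha\partial_\alpha\Psi+\frac\eta2\sum_\alpha\lambda_\alpha\partial_\alpha^2\Psi+86D\eta^2\max_\alpha\sup|\partial_\alpha^3\Psi|\,,
\end{equation}
where the expectation is conditioned on the current point.

\subsection{The Lyapunov function}

Below, $\Lambda_1,\Lambda_2,\Lambda_3\geq1$ denote quantities bounded by fixed polynomials in $D$, $1/\gamma$, and $1/\varepsilon$. They do not depend on $\eta$. Set
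\begin{equation}
\kappa=2048D\,,\qquad q_0=\frac1{8L}\,,\qquad q_1=\frac{\kappa}{\gamma^2\varepsilon}\,.
\end{equation}
Choose a smooth function $q:\mathbb{R}\to[q_0,q_1]$ that equals $q_1$ on $[-L,-\gamma]$ and $q_0$ outside $[-L-1,0]$. By rescaling a fixed smooth step, we can make its first five derivatives polynomially bounded. Then $q(A)=q_0\id+\int\hat q(t)e^{itA}dt$, with $\int(1+|t|)^3|\hat q(t)|dt$ polynomially bounded. By Duhamel's formula and~\eqref{eq:derivs}, the derivatives $\partial_\alpha^k\,q(A)$ for $k\leq3$ are polynomially bounded as well.

Let $z=u^Tq(A)u$, so that $q_0|u|^2\leq z\leq q_1|u|^2$. The product rule and~\eqref{eq:comm} give
\begin{equation}\label{eq:z}
\Big|\sum_\alpha u_\alpha\partial_\alpha z-2u^TAq(A)u\Big|\leq\Lambda_1|u|^3\,,\qquad|\partial_\alpha z|\leq\Lambda_1|u|\,,\qquad\big|\partial_\alpha^2z-2\big(A^2q(A)\big)_{\alpha\alpha}\big|\leq\Lambda_1|u|\,.
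\end{equation}
Let $\zeta=q_0/(32\Lambda_1^2)$. Take a smooth function $\chi$ with $0\leq\chi'\leq1$, such that $\chi(z)=z$ for $z\leq\zeta$ and $\chi$ is constant for $z\geq2\zeta$. By rescaling a fixed function, its $k$th derivative is $\OC(\zeta^{1-k})$. We define
\begin{equation}
\Psi=C-\chi(z)\,.
\end{equation}
This function takes values in an interval of length $2$, and its third derivatives are polynomially bounded. We now bound the first two terms in~\eqref{eq:taylor}.

For the first term, note that $Aq(A)\leq q_0L=1/8$. Wherever $\chi'(z)\neq0$ we have $|u|\leq\sqrt{2\zeta/q_0}=1/(4\Lambda_1)$. By~\eqref{eq:z},
\begin{equation}\label{eq:drift}
-\sum_\alpha u_\alpha\partial_\alpha\Psi\leq-|u|^2+\chi'(z)\Big(\frac{|u|^2}4+\Lambda_1|u|^3\Big)\leq-\frac{|u|^2}2\,.
\end{equation}

For the second term, we have $\partial_\alpha^2\Psi=\partial_\alpha^2C-\chi'(z)\partial_\alpha^2z-\chi''(z)(\partial_\alpha z)^2$, and $\sum_\alpha\lambda_\alpha\partial_\alpha^2C\leq\kappa$ by~\eqref{eq:derivs}. The matrix $A^2q(A)$ is positive semidefinite, so
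\begin{equation}
\sum_\alpha\lambda_\alpha\big(A^2q(A)\big)_{\alpha\alpha}\geq4\Tr[A^2q(A)]\geq4\gamma^2q_1I=4\kappa I/\varepsilon\,.
\end{equation}
In addition, $\chi'(z)\geq1-z/\zeta\geq1-q_1|u|^2/\zeta$. Combining these bounds with~\eqref{eq:z} and $|u|\leq8\sqrt D$ gives
\begin{equation}\label{eq:diffusion}
\sum_\alpha\lambda_\alpha\partial_\alpha^2\Psi\leq\kappa-\frac{8\kappa}\varepsilon I+\Lambda_2|u|\,.
\end{equation}

\subsection{Summing over the steps}

We insert~\eqref{eq:drift} and~\eqref{eq:diffusion} into~\eqref{eq:taylor}, and use $\eta\Lambda_2|u|/2\leq|u|^2/4+\eta^2\Lambda_2^2/4$. The result is
\begin{equation}
\frac D\eta\,\Ex[\Psi^+-\Psi]\leq-\frac{|u|^2}4-\frac{4\eta\kappa}\varepsilon I+\frac{\eta\kappa}2+\Lambda_3\eta^2\,.
\end{equation}
Assume $\eta\leq\kappa/(2\Lambda_3)$, and average over the first $\mathcal{T}\geq\eta^{-2}$ steps. The left side telescopes. At a uniformly random step we therefore have
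\begin{equation}
\frac{\Ex|u|^2}4+\frac{4\eta\kappa}\varepsilon\,\Ex[I]\leq\eta\kappa+\frac{2D}{\eta\mathcal{T}}\leq2\eta\kappa\,.
\end{equation}
Thus $\Ex[I]\leq\varepsilon/2$ and $\Ex|u|\leq\sqrt{8\eta\kappa}$. If also $\eta\leq\varepsilon^2\gamma^2/(32\kappa)$, then~\eqref{eq:DeltaI} gives $\Ex[\Delta]\leq\varepsilon$. Both conditions on $\eta$ are inverse polynomial in $n$, $2^m$, $1/\gamma$, and $1/\varepsilon$.
\end{proof}

\section{Comparison with the local cost}\label{sec:compare}

\noindent\textbf{A region where the local cost cannot be lowered.} We return to the qubit names of the main text. Let $C^L$ be the local cost of Ref.~\cite{sharma}, which is given by~\eqref{eq:weighted} with $\theta=1$ and the output layer initialized to $\ket{0\ldots0}$. Take the sliding window with $m=2$. Let $U$ be the cyclic shift that sends input $j+1$ to output $j$ and input $1$ to output $n$. It is representable by Lemma~\ref{lem:represent}.

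Let $V_j^0$ swap $j+1$ with $j'$ for $j<n$, and let $V_n^0=S_n$. The first $n-1$ outputs are then correct and the last is $\ket0$, so $C^L=1/(2n)$. Now consider any perceptrons with $\|V_j-V_j^0\|\leq1/4$ for all $j$. The training inputs are product states, so each $V_j$ with $j<n$ induces a channel from input qubit $j$ to input qubit $j+1$. This channel is within $1/2$ of a constant channel in diamond norm, and hence it at least halves trace distances. The last output is therefore within trace distance $2^{1-n}$ of a state that does not depend on $\psi_n$. Throughout this region,
\begin{equation}
C^L\geq\frac1{2n}-\frac{2^{1-n}}n\,,\qquad\Delta\geq\frac12-2^{1-n}\,.
\end{equation}

\medskip
\noindent\textbf{Initial gradients of the prefix cost.} Let the perceptrons of a tree-like network be independent and Haar random. Averaging over $V_j$ replaces $M_j$ by its normalized trace, which is $1/8$. Hence $\Ex\|T_j\|_\tau^2=8^{-j}$. By~\eqref{eq:Lbounds} and~\eqref{eq:costj}, every derivative with respect to $V_j$ along a direction with $\|H\|_2\leq1$ obeys $|\partial_sC^P|\leq2\|T_{j-1}\|_\tau^2$. Its mean absolute value is thus at most $2\cdot8^{1-j}$. All but the first $\OC(\log n)$ perceptrons start with gradients below any fixed inverse polynomial, and the network nevertheless converges in polynomial time.

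\end{document}
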